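# Estimation in Team Tournaments, Hypergraphs and Line-ups under Monotonicity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate success probabilities that depend on many of $n$ players at once. There are $N$ uniformly sampled observations, and the probabilities are only assumed to be monotone in one unknown ranking of the players. For $k$-uniform hypergraphs ($k\le n/2$) and for games between two teams of size $k\le n/3$, consistent estimation in mean squared error is possible if and only if $N/n\to\infty$, whatever $k$ is. A polynomial time estimator reaches this threshold. It also attains the minimax rate $\log k/(\log N)^{3/2}$ when $n$ is large, $k\ge(\log N)^2$ and $N\ge n(\log n)^8$.

We then treat line-ups, in which all players are assigned to positions whose order of importance is known. The probability is now an arbitrary monotone function on the Bruhat order, up to relabelling the players. Here no polynomial sample size gives consistency, but slightly more does. For $n\le N\le n^{c\log n}$ the minimax risk, and the worst case risk of our estimator, are of order $\log n/\log N$ up to a factor $\log\log n$.

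## 1 Introduction

Chatterjee and Mukherjee (2016) replaced the Bradley–Terry model for tournaments and the $\beta$ model for graphs by a single assumption, monotonicity in a latent ranking. They showed that sorting by row sums and then projecting is consistent with a polylogarithmic number of observations per player. Each of their observations involves two players. We ask whether monotonicity is still enough when an observation involves many players. There are three set ups.

- **Team tournaments.** Two disjoint teams $A,B$ of size $k$ meet, and $A$ wins with probability $\theta(A,B)$. The usual models add up individual abilities (see for example Huang et al., 2006), as in
$$\theta(A,B)=F\Big(\sum_{i\in A}w_i-\sum_{i\in B}w_i\Big).$$
This excludes games decided by the best player, by the weakest player, or by interactions between players. We assume only that there is a ranking under which replacing a team member by a better player never hurts the team. Cohen et al. (2021) use a related assumption to find a winning team through adaptively chosen games.

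- **Hypergraphs.** A group $A$ of $k$ individuals forms a hyperedge, or succeeds at a task, with probability $\theta(A)$. In the hypergraph $\beta$ model, $\theta(A)$ is a logistic function of $\sum_{i\in A}w_i$ (Stasi et al., 2014; Nandy and Bhattacharya, 2023; Vojnović and Wang, 2026). Again we assume only that substituting a higher ranked individual never lowers $\theta$. The $\{0,1\}$ valued functions of this kind are the shifted families of extremal set theory.

- **Line-ups.** The players are assigned to $n$ positions of increasing importance, as when workers are given jobs or items are displayed in a list. The assignment succeeds with probability $\theta(x)$, where $x_s$ is the player in position $s$. A parametric choice is $F(\sum_s a_sw_{x_s})$. We assume only that, of any two players, it is never worse to give the better one the more important of their two positions. This is the arrangement monotonicity of Hollander et al. (1977), or monotonicity in the Bruhat order.

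Later work has sharpened the rates for pairs (Mao et al., 2020; Pilliat et al., 2023). For more players the available theory is discouraging. Pananjady and Samworth (2022) study fully observed monotone tensors of order $k$ with latent permutations, where the rate is $N^{-1/k}$ up to logarithms and factors depending on $k$. Learning a monotone function of $k$ bits to constant accuracy takes $2^{\tilde\Theta(\sqrt k)}$ observations (Bshouty and Tamon, 1996; Blum et al., 1998). We know of no published bound for the three classes above that avoids an exponential dependence on a power of the number of participants.

We show that this dependence disappears because all participants share one ranking. Teams of any size can be estimated to a fixed accuracy from $O(n)$ observations. Line-ups are strictly harder, but $n^{O(\log\log n)}$ observations suffice.

### 1.1 Formal setup

Let $n\ge2$ and $[n]=\{1,\dots,n\}$. A *configuration* $X$ is a $k$-subset $A$ of $[n]$ in the hypergraph model ($1\le k\le n/2$), a pair $(A,B)$ of disjoint $k$-subsets in the tournament model ($1\le k\le n/3$), and a permutation $x$ in the line-up model. We call the first two the *team models*. For $\pi\in S_n$, let $\pi X$ be obtained by replacing each player $i$ by $\pi(i)$, and put $(\theta\circ\pi)(X)=\theta(\pi X)$. Write $(ij)$ for a transposition.

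A function $g$ of subsets of a given size is *increasing* if $g((ij)A)\ge g(A)$ whenever $i<j$, $i\in A$, $j\notin A$. We consider three classes of $[0,1]$ valued functions.

- $\mathcal G$ consists of the increasing functions of $A$.
- $\mathcal T$ consists of the functions with $\theta(A,B)+\theta(B,A)=1$ and $\theta((ij)X)\ge\theta(X)$ whenever $i<j$, $i\in A$, $j\notin A$.
- $\mathcal L$ consists of the functions with $\theta(x)\ge\theta(x\circ(ss'))$ whenever $s<s'$ and $x_s<x_{s'}$.

In each model the parameter space $\Theta$ consists of all $\theta\circ\pi$ with $\theta$ in the class and $\pi\in S_n$. The classes of Chatterjee and Mukherjee are $\mathcal G$ with $k=2$ and $\mathcal T$ with $k=1$. The latter is strong stochastic transitivity (Shah et al., 2017). Both team models are contained in $\mathcal L$: let $A$ and $B$ be the players in the top and bottom $k$ positions.

We observe independent pairs $(X_t,y_t)$, $t\le N$, where $X_t$ is uniform and $y_t\sim\mathrm{Bern}(\theta^*(X_t))$ for some $\theta^*\in\Theta$. The loss $\|\hat\theta-\theta^*\|^2$ is the squared error averaged over all configurations. The minimax risk is
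$$\mathcal R=\inf_{\tilde\theta}\sup_{\theta^*\in\Theta}\mathbb E\|\tilde\theta-\theta^*\|^2 .$$
The letters $c,C$ denote positive universal constants, which may change from line to line.

### 1.2 The estimator

We first write a uniform configuration as a function of independent Gaussians, using the dyadic quantile construction of Komlós et al. (1975).

For $d\ge0$ and $1\le p\le2^d$ consider the interval
$$v=\{i\in[m]:(p-1)m2^{-d}<i\le pm2^{-d}\}.$$
Those with at least two elements are the *nodes* of a binary tree $\mathbb V_m$. A node splits into a lower half $v^-$ and an upper half $v^+$, whose sizes differ by at most one. It has *depth* $d$ and *class* $j(v)=\lfloor\log_2\min(p,2^d+1-p)\rfloor$. Let $G_{d,j}$ be the set of nodes of depth $d$ and class $j$. If $v\in G_{d,j}$, then
$$m2^{-d}>1,\qquad \tfrac12m2^{-d}\le|v|\le2m2^{-d},\qquad j\le d,\qquad |G_{d,j}|\le2^{j+1}.$$

Attach independent standard Gaussians $\xi_v$ to the nodes. To generate a uniform subset of $[m]$ of a given size, start at the root. If $v$ is to contain $\nu_v$ members, give $v^+$ the $\Phi(\xi_v)$-quantile of the number of points that a uniform $\nu_v$-subset of $v$ has in $v^+$. Give the rest to $v^-$.

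Every configuration is encoded bijectively by a list of subsets. These subsets are independent and uniform when $X$ is uniform.

- In the hypergraph model the list is $A$.
- In the tournament model it is $(A,B')$, where $B'\subset[n-k]$ holds the ranks of the members of $B$ within $[n]\setminus A$.
- In the line-up model it is $(A_u)_{u\in\mathbb V_n}$. Here $u$ is an interval of positions, and $A_u\subset[|u|]$ holds the ranks of the players placed in $u^+$ among those placed in $u$.

Using one tree for each subset gives $X=X(\xi)$. Let $h_r$ be the orthonormal Hermite polynomials. For a multi-index $\alpha$ put
$$h_\alpha(\xi)=\prod_vh_{\alpha_v}(\xi_v),\qquad \psi_\alpha(X)=\mathbb E[h_\alpha(\xi)\mid X].$$
Let $N_1=\lfloor N/2\rfloor$. Let $L=\log_2(2k)$ in the team models and $L=\log_2(2n)$ for line-ups. The estimator has four steps.

**(a) Sorting.** In the team models let $r_i=\sum_{t\le N_1}y_t1\{i\in A_t\}$. For line-ups replace the indicator by the position of $i$ in $X_t$. Choose $\hat\sigma$ with $r_{\hat\sigma(1)}\le\dots\le r_{\hat\sigma(n)}$, breaking ties by any fixed rule.

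**(b) Choosing a basis.** In the team models give a node in $G_{d,j}$ the weight
$$\omega_v=\max\{1,(k2^{-d})^{-1/4}\}\,\min\{z_j,z_j^{1/4}\},\qquad z_j=2^jL/\log N .$$
For line-ups give node $v$ of the tree of $A_u$ the weight
$$\omega_v=\log(e+L^2/\log N)+j(u)+j(v).$$
Let $\mathcal A$ consist of the $\lfloor\sqrt N\rfloor$ multi-indices with the smallest values of $\omega(\alpha)=\sum_v\omega_v\alpha_v^{1/4}$.

**(c) Projecting.** Put
$$\hat c_\alpha=\frac1{N-N_1}\sum_{t>N_1}y_t\psi_\alpha(\hat\sigma^{-1}X_t),\qquad \tilde\theta=\sum_{\alpha\in\mathcal A}\hat c_\alpha\psi_\alpha .$$

**(d) Unsorting.** Let $\hat\theta$ be $\tilde\theta\circ\hat\sigma^{-1}$, truncated to $[0,1]$.

**Remark 1.1.** There is no tuning parameter. The set $\mathcal A$ is found by best-first search from $\alpha=0$. Given $X$, the $\xi_v$ are independent Gaussians restricted to explicit intervals, and $h_r\phi$ has antiderivative $-h_{r-1}\phi/\sqrt r$. So $\hat\theta$ can be fitted, and evaluated at any configuration, with $\mathrm{poly}(n,N)$ arithmetic operations and evaluations of standard functions such as $\phi$ and $\Phi^{-1}$.

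## 2 Main results

**Theorem 2.1.** *In both team models, for all $N\ge n$ and $\theta^*\in\Theta$,*
$$\mathbb E\|\hat\theta-\theta^*\|^2\le C\Big[\frac{\log(2k)}{(\log N)^{3/2}}+\Big(\frac nN\Big)^{1/5}\Big].$$

**Theorem 2.2.** *In the line-up model, for all $N\ge n$ and $\theta^*\in\Theta$,*
$$\mathbb E\|\hat\theta-\theta^*\|^2\le C\,\frac{\log n}{\log N}\,\log\Big(e+\frac{(\log n)^2}{\log N}\Big).$$

**Remark 2.1.** The first term in Theorem 2.1 pays for the unknown shape and the second for sorting. The second does not depend on $k$. Correcting the members of a team one at a time, as one can for pairs, would give $(kn/N)^{1/2}$. The improvement comes from cancellation between the errors made on different members.

### 2.1 Teams

**Theorem 2.3.** *In both team models:*

*(a) $\mathcal R\ge c\min(1,n/N)$.*

*(b) If $N\ge n$ and $k\ge C\log N$, then $\mathcal R\ge c\log(k/\log N)/(\log N)^{3/2}$, even when the ranking is known.*

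**Corollary 2.1.** *In both team models, along any sequence of admissible $(n,k,N)$, we have $\mathcal R\to0$ if and only if $N/n\to\infty$. In that case $\hat\theta$ is uniformly consistent.*

Part (a) is proved within a model with $n$ real parameters. Dropping the parametric form therefore does not move the threshold for consistency.

**Corollary 2.2.** *In both team models, if $n\ge C$, $N\ge n(\log n)^8$ and $k\ge(\log N)^2$, then $\mathcal R$ and the worst case risk of $\hat\theta$ are both of order $\log k/(\log N)^{3/2}$.*

### 2.2 Line-ups

**Theorem 2.4.** *In the line-up model, if $n\ge C$ and $n\le N\le n^{c\log n}$, then $\mathcal R\ge c\log n/\log N$, even when the ranking is known.*

**Corollary 2.3.** *Consider the line-up model with $n\ge C$. For $0<\epsilon<1$, the risk of $\hat\theta$ is at most $\epsilon$ once $N\ge n^{C(\log\log n)/\epsilon}$. For $C/\log n\le\epsilon\le c$, every estimator with worst case risk at most $\epsilon$ needs $N\ge n^{c/\epsilon}$. In particular, no polynomial sample size gives consistency.*

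### 2.3 Main contribution

For pairs, the distance between two rows equals the difference of their row sums. The proofs apply this identity at every scale. In the coordinates $\xi$ the function $\theta$ is monotone in each variable, and the influences of all nodes of one class telescope. As a result, a team behaves like about $\log k$ independent variables and a line-up like about $(\log n)^2$. For line-ups the telescoping has to be done over players and positions at once (Lemma 4.5). The other main ingredient is a deterministic bound on the effect of a wrong ranking (Proposition 4.2), which gives the threshold $N/n\to\infty$.

Several tools are borrowed. The sort, project and unsort scheme is that of Chatterjee and Mukherjee (2016). Truncating an orthogonal series by means of influences follows Bshouty and Tamon (1996). The Hermite tail bound comes from Ledoux (1994) and Klivans et al. (2008). Lemma 5.3 is related to the factorization of banded permutations in Strang (2010). The lower bounds adapt the antichain method (Han et al., 2019) and the random monotone formulas of Talagrand (1996) and Blum et al. (1998).

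### 2.4 Scope of future work

We do not determine the rate for small teams. In particular, Theorem 2.1 does not improve the known polynomial rates for pairs. We do not claim that the exponent $1/5$ is sharp. The factor $\log\log n$ between Theorems 2.2 and 2.4 remains, and it has the same origin as the logarithm in the bound of Bshouty and Tamon. Our estimator need not itself be monotone. Finally, it would be useful to know which non-uniform designs allow similar results.

## 3 Proof of corollaries

*Proof of Corollary 2.1.* Necessity is Theorem 2.3(a). Since $2k\le n\le N$, the first term in Theorem 2.1 is at most $(\log N)^{-1/2}$. This gives sufficiency. ∎

*Proof of Corollary 2.2.* The sorting term is at most $(\log n)^{-8/5}$ if $N\le n^2$, and at most $N^{-1/10}$ otherwise. In both cases it is $O((\log N)^{-3/2})$. Also $\log(k/\log N)\ge\frac12\log k$. Now apply Theorems 2.1 and 2.3(b). ∎

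*Proof of Corollary 2.3.* The last factor in Theorem 2.2 is at most $C\log\log n$, which gives the first claim. For the second, apply Theorem 2.4 at $N=\lfloor n^{c'/\epsilon}\rfloor$ with $c'$ small, and use that $\mathcal R$ is nonincreasing in $N$. ∎

## 4 Proofs of the theorems

We prove Theorems 2.1 and 2.2 in five steps. Relabelling the players changes only the rule for breaking ties, so we assume that the true ranking is the identity. Write $\theta=\theta^*$ and
$$f(\xi)=\theta(X(\xi)),\qquad I_v=|\mathbb E[f\xi_v]|,\qquad \Gamma(\pi)=\mathbb E|\theta(X)-\theta(\pi X)| .$$
Since $X$ is uniform, $\Gamma(\pi\pi')\le\Gamma(\pi)+\Gamma(\pi')$. For a sequence $z$, let $\delta_v(z)$ be its average on $v^+$ minus its average on $v^-$, and let $\mathrm{osc}_Tz=\max_Tz-\min_Tz$. We use freely that the binomial Chernoff and Hoeffding bounds hold for hypergeometric variables (Hoeffding, 1963).

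### 4.1 Step 1: influences

We first check that $\theta$ is monotone in each subset of the encoding. It suffices to move one member from $i$ to an unoccupied $i+1$, keeping the other subsets fixed. In the tournament model such a move in $A$ applies $(i\ i{+}1)$ to $X$, and such a move in $B'$ improves $B$. In the line-up model such a move in $A_u$ exchanges two players and puts the better one in $u^+$. So $\theta$ is increasing in $A$ and in each $A_u$, and $1-\theta$ is increasing in $B'$.

Next we check monotonicity in $\xi_v$. Adding a uniform new point to a uniform $\nu$-subset gives a uniform $(\nu+1)$-subset. Hence raising $\nu_v$ by one, with $\xi$ fixed, raises exactly one of $\nu_{v^-},\nu_{v^+}$ by one. By induction it adds exactly one member. Each jump caused by increasing $\xi_v$ therefore replaces one member in $v^-$ by one in $v^+$. Thus *$f$ is monotone in each $\xi_v$*.

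The next lemma is stated in a form that allows conditioning.

**Lemma 4.1.** *Let $A$ be a uniform subset of $[m]$ of size $qm$, where $0<q\le2/3$, and let $T\subset[m]$. Let $Z$ be a random variable that determines $A\setminus T$, and given which $A\cap T$ is uniform among the subsets of $T$ of its size. Let $g=g(A,Z)\in[0,1]$ be increasing in $A\cap T$. Identify $T$ with $[|T|]$ in order, and generate $A\cap T$ from Gaussians independent of $Z$. Put $\tau_i=\mathbb E[g\mid i\in A]$ and $\lambda_v=q|v|$.*

*Then $\tau$ is nondecreasing on $T$, and*
$$\mathbb E[g\xi_v]\le C\lambda_v\delta_v(\tau),\qquad \mathbb E[g\xi_v]\le C\sqrt{\lambda_v}\,\delta_v(\tau)+2e^{-\lambda_v/16}.\tag{4.1}$$
*For every $\ell\ge1$,*
$$\mathbb E[g\xi_v]\le C\sqrt{\ell\lambda_v}\,\delta_v(\tau)+2e^{-\ell-\lambda_v/32},\tag{4.2}$$
$$\mathbb E\big|g-\mathbb E[g\mid Z]\big|\le C\big(\sqrt{\ell q|T|}\ \mathrm{osc}_T\tau+e^{-\ell}\big).\tag{4.3}$$

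*Proof.* For $i<j$ in $T$,
$$q(\tau_j-\tau_i)=\mathbb E[g((ij)A,Z)-g(A,Z);\ i\in A,\ j\notin A]\ge0.$$

Let $\mathbb E_v$ and $\mathrm{Cov}_v$ integrate over $\xi_v$ only. With the other variables fixed, $g$ is a nondecreasing function of $H=\nu_{v^+}$. It is thus a constant plus a nonnegative combination of indicators $1\{H\ge u\}$. Put $\nu'=\min(\nu_v,|v|-\nu_v)$. Applying Lemma 5.1 to each indicator gives
$$\mathbb E_v[g\xi_v]\le C\,\mathrm{Cov}_v(g,H)/\sqrt{\max(1,\nu')},$$
where both sides vanish if $\nu'=0$. Moreover
$$\mathbb E\,\mathrm{Cov}_v(g,H)=\mathbb E\Big[g\Big(\nu_{v^+}-\frac{|v^+|}{|v|}\nu_v\Big)\Big]=q\,\frac{|v^+||v^-|}{|v|}\,\delta_v(\tau)\le\lambda_v\delta_v(\tau).$$
This proves the first bound in (4.1). Both $\nu_v$ and $|v|-\nu_v$ are hypergeometric with mean at least $\lambda_v/2$, so $\mathbb P(\nu'<\lambda_v/4)\le2e^{-\lambda_v/16}$. Since $\mathbb E_v[g\xi_v]\le1$, the second bound follows. For (4.2), use the first bound if $\lambda_v\le32\ell$ and the second otherwise.

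The indicator $\chi$ of a half-line $[a,\infty)$ satisfies
$$\mathbb E|\chi-\mathbb E\chi|=2\Phi(a)\Phi(-a)\le C\phi(a)=C\,\mathbb E[\chi\xi].$$
Averaging out one variable at a time therefore gives
$$\mathbb E|g-\mathbb E[g\mid Z]|\le\sum_v\mathbb E|g-\mathbb E_vg|\le C\sum_v\mathbb E[g\xi_v].$$
At depth $d$ apply (4.2) with $\ell+d$ in place of $\ell$. The nodes at this depth are disjoint, so their $\delta_v(\tau)$ add up to at most $\mathrm{osc}_T\tau$. Their total contribution is at most
$$C\sqrt{(\ell+d)q|T|2^{-d}}\ \mathrm{osc}_T\tau+C2^de^{-\ell-d}.$$
Summing over $d$ proves (4.3). ∎

We also need a Bessel inequality. If $A$ is as above and $g$ is any square integrable random variable, then
$$q\sum_i\big(\mathbb E[g\mid i\in A]-\mathbb Eg\big)^2\le\mathrm{Var}\,g.\tag{4.4}$$
Indeed, let $b_i$ be the terms in parentheses and $W=\sum_{i\in A}b_i$. Then $\mathrm{Cov}(g,W)=q\sum b_i^2$ and $\mathrm{Var}\,W\le q\sum b_i^2$, and Cauchy–Schwarz applies.

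The telescoping is contained in the following lemma. For a power of two $a\le m/2$, define $e_a\in\mathbb R^m$ by
$$e_a(i)=a^{-1/2}\big(1\{i>m-a\}-1\{i\le a\}\big).$$
The Gram matrix of these vectors has entries $2\sqrt{\min(a,a')/\max(a,a')}$, so its row sums are bounded. Hence
$$\sum_a\langle z,e_a\rangle^2\le C\|z\|_2^2,\qquad \Big\|\sum_ae_a\Big\|_2^2\le C\log(2m).\tag{4.5}$$

**Lemma 4.2.** *Let $z$ be nondecreasing on $[m]$ and let $G_{d,j}$ be nonempty. Let $a(d,j)$ be the largest power of two not exceeding $\max(1,m2^{j-d-2})$. Then*
$$\sum_{v\in G_{d,j}}\sqrt{|v|}\,\delta_v(z)\le C2^{-j/2}\langle z,e_{a(d,j)}\rangle .$$
*For fixed $j$, each value of $a(d,j)$ arises from at most three depths.*

*Proof.* Write $a=a(d,j)$. The number $M=\langle z,e_a\rangle/\sqrt a$ is the average of the top $a$ entries of $z$ minus the average of the bottom $a$. If $j\ge1$, the nodes are disjoint and avoid the first and last $a$ indices, so $\sum_v\delta_v(z)\le M$. If $j=0$, there are at most two nodes and their halves have size at least $a$, so each has $\delta_v(z)\le M$. In both cases $|v|\le16\cdot2^{-j}a$. The last claim follows from $m2^{-d}>1$. ∎

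### 4.2 Step 2: from influences to risk

Put $\Psi(\beta)=\log\sum_{r\ge0}e^{-\beta r^{1/4}}$. From $e^{-x}\le Cx^{-8}$ and $\log(1+x)\le\min(x,16x^{1/16})$ we get the first of the bounds
$$\Psi(\beta)\le C\min(\beta^{-1/2},\beta^{-8})\quad(\beta>0),\qquad \Psi(\beta)\le Ce^{-\beta}\quad(\beta\ge1).\tag{4.6}$$
The second follows by taking the factor $e^{-\beta}$ out of the terms with $r\ge1$.

**Proposition 4.1.** *If $t>0$ satisfies $\sum_v\Psi(t\omega_v)\le\frac14\log N$, then*
$$\mathbb E\|\hat\theta-\theta\|^2\le\frac2{\sqrt N}+\frac{Ct}{\log N}\sum_v\omega_vI_v+2\,\mathbb E\,\Gamma(\hat\sigma).$$

*Proof.* Let $c_\alpha=\mathbb E[fh_\alpha]$, and let $P$ be the orthogonal projection onto the span of $\{h_\alpha:\alpha\in\mathcal A\}$. The number of $\alpha$ with $\omega(\alpha)\le(\log N)/(4t)$ is at most
$$N^{1/4}\sum_\alpha e^{-t\omega(\alpha)}=N^{1/4}\exp\sum_v\Psi(t\omega_v)\le\sqrt N.$$
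All of them therefore lie in $\mathcal A$. Lemma 5.2, applied to $f$ or $1-f$ in the variable $\xi_v$, gives $\sum_\alpha\alpha_v^{1/4}c_\alpha^2\le CI_v$. Hence
$$\|f-Pf\|^2\le\frac{4t}{\log N}\sum_\alpha\omega(\alpha)c_\alpha^2\le\frac{Ct}{\log N}\sum_v\omega_vI_v .$$

Condition on the first $N_1$ observations, and let $f'(\xi)=\theta(\hat\sigma X(\xi))$. Then $\hat c_\alpha$ has mean $\mathbb E[f'h_\alpha]$ and variance at most $2/N$. The function $\tilde\theta-\theta\circ\hat\sigma$ is the conditional expectation of $\sum_{\mathcal A}\hat c_\alpha h_\alpha-f'$ given $X$. By Jensen's inequality the conditional risk is at most
$$2|\mathcal A|/N+\|f'-Pf'\|^2\le2N^{-1/2}+2\|f-Pf\|^2+2\|f-f'\|^2.$$
Finally $\|f-f'\|^2\le\Gamma(\hat\sigma)$, because $|f-f'|\le1$. ∎

### 4.3 Step 3: the shape term for teams

Consider one of the at most two trees. Apply Lemma 4.1 with $T$ the whole ground set, $Z$ the other subset if there is one, and $g=\theta$ or $1-\theta$. Put $\mu_d=k2^{-d}$, so that $\mu_d/2\le\lambda_v\le2\mu_d$ at depth $d$. By Lemma 4.2, (4.4) and (4.5), for each $j$ there are numbers $\eta_d\ge0$ with
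$$\sum_{v\in G_{d,j}}\sqrt{\lambda_v}\,\delta_v(\tau)\le2^{-j/2}\eta_d,\qquad \sum_d\eta_d^2\le C.$$
We claim that
$$\sum_d\max(1,\mu_d^{-1/4})\sum_{v\in G_{d,j}}I_v\le C2^{-j/2}\sqrt L.\tag{4.7}$$

When $\mu_d\le128(j+1)$, the first bound in (4.1) shows that the inner sum is at most $C2^{-j/2}\sqrt{\mu_d}$. The depths with $\mu_d<1$ thus contribute at most $C2^{-j/2}$. Those with $1\le\mu_d\le128(j+1)$ contribute at most $C2^{-j/2}\sqrt{j+1}$, and they occur only if $j\le d\le\log_2k$.

At the remaining depths, of which there are at most $L$, use the second bound in (4.1). The inner sum is then at most
$$C2^{-j/2}\eta_d+2^{j+2}e^{-\mu_d/32}\le C2^{-j/2}\big(\eta_d+e^{-\mu_d/64}\big).$$
Cauchy–Schwarz completes the proof of (4.7).

Since $2^j=z_j(\log N)/L$, (4.7) gives
$$\sum_v\omega_vI_v\le\frac{CL}{\sqrt{\log N}}\sum_j\min(z_j^{1/2},z_j^{-1/4})\le\frac{CL}{\sqrt{\log N}} .$$
For $t\ge1$, (4.6) gives
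$$\sum_v\Psi(t\omega_v)\le Ct^{-1/2}\sum_d\min(1,\mu_d^{1/8})\sum_j2^j\min(z_j^{-1/2},z_j^{-2})\le Ct^{-1/2}\log N .$$
So Proposition 4.1 applies with a universal $t$, and
$$\mathbb E\|\hat\theta-\theta\|^2\le CL(\log N)^{-3/2}+2\,\mathbb E\,\Gamma(\hat\sigma).\tag{4.8}$$

### 4.4 Step 4: the sorting term for teams

In this step $q=k/n$, $\tau_i=\mathbb E[\theta\mid i\in A]$ and $b_i=\tau_i-\mathbb E\theta$. For $i<j$,
$$q(\tau_j-\tau_i)=\mathbb E[\theta((ij)X)-\theta(X);\ i\in A,\ j\notin A]\ge0.\tag{4.9}$$
Also $q\sum b_i^2\le1$ by (4.4).

**Lemma 4.3.** *If $\sigma$ fixes every player outside $T$, then for all $\ell\ge1$,*
$$\Gamma(\sigma)\le C\big(\ell^{5/2}\sqrt{q|T|}\ \mathrm{osc}_T\tau+e^{-\ell}\big).$$

*Proof.* Let $Z$ be the part of the configuration outside $T$. It is unchanged by $\sigma$, so $\Gamma(\sigma)\le2\,\mathbb E|\theta-\mathbb E[\theta\mid Z]|$. For hypergraphs, (4.3) finishes the proof.

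For tournaments let $\theta_1=\mathbb E[\theta\mid A,B\setminus T]$. A transposition within $T$ preserves the law of $X$ given $Z$, so $\theta_1$ is increasing in $A\cap T$. It has the same scores $\tau$. Hence (4.3) bounds $\mathbb E|\theta_1-\mathbb E[\theta\mid Z]|$.

To bound $\mathbb E|\theta-\theta_1|$, condition on $A$. Apply (4.3) to $1-\theta$ as a function of $B\subset[n]\setminus A$, with the set $T\setminus A$. The density is $q'=k/(n-k)\in[q,3q/2]$ and the scores are $\tau_i^A=\mathbb E[1-\theta\mid A,\,i\in B]$. For $i<j$, skew-symmetry and (4.9) give
$$q'\,\mathbb E[\tau_j^A-\tau_i^A;\ i,j\notin A]=\mathbb E[\theta(X)-\theta((ij)X);\ i\in B,\ j\notin A\cup B]\le q(\tau_j-\tau_i).$$
Let $T_0$ consist of the $\lceil\ell\rceil$ smallest and the $\lceil\ell\rceil$ largest elements of $T$, or of all of $T$ if it is smaller than that. Outside an event of probability at most $2q^\ell\le2e^{-\ell}$, the extreme elements of $T\setminus A$, if any, lie in $T_0$. Then $\mathrm{osc}_{T\setminus A}\tau^A$ is at most the sum of $\tau^A_j-\tau^A_i$ over pairs $i<j$ in $T_0\setminus A$. That sum has expectation at most $C\ell^2\mathrm{osc}_T\tau$. On the exceptional event use $|\theta-\theta_1|\le1$. ∎

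Call a permutation $\sigma$ *$w$-local* if, for some partition of $\mathbb R$ into intervals $[a+pw,a+(p+1)w)$, $p\in\mathbb Z$, the numbers $b_i$ and $b_{\sigma(i)}$ lie in the same interval for every $i$.

**Lemma 4.4.** *If $\sigma$ is $w$-local and fixes every player outside $T$, then $\Gamma(\sigma)\le C(w^2q|T|)^{1/5}$.*

*Proof.* Put $\epsilon^2=w^2q|T|$. We may assume $0<\epsilon\le1$ and $-w<a\le0$. Let $T_p$ be the set of $i\in T$ with $b_i$ in the $p$th interval, and put $\rho_p=\epsilon^{-2}+p^2$. On $T_p$ we have $w|p|\le|b_i|+w$. Therefore
$$\sum_pw^2q|T_p|\rho_p\le1+2q\sum_ib_i^2+2\epsilon^2\le5.$$
Now $\sigma$ is a product of permutations of the sets $T_p$. Apply Lemma 4.3 to each, with $\ell_p=1+\log\rho_p$, and then Cauchy–Schwarz:
$$\Gamma(\sigma)\le C\Big(\sum_p\ell_p^5/\rho_p\Big)^{1/2}+C\sum_p\rho_p^{-1}\le C\Big(\sum_p\rho_p^{-9/10}\Big)^{1/2}+C\epsilon\le C\epsilon^{2/5}.\qquad∎$$

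**Proposition 4.2.** *For every $\pi\in S_n$,*
$$\Gamma(\pi)\le C(kD^2)^{1/5},\qquad\text{where }D^4=\frac1n\sum_i(b_{\pi(i)}-b_i)^4 .$$

*Proof.* Let $d_i=|b_{\pi(i)}-b_i|$. It suffices to prove the bound for any $D>0$ with $\sum d_i^4\le nD^4$. Put $w_m=8^mD$, $\pi_0=\pi$ and $T_0=[n]$. Repeated use of Lemma 5.3 gives $\pi_m=\sigma_m\sigma_m'\pi_{m+1}$. Here $\sigma_m,\sigma_m'$ are $w_m$-local and supported on $T_m$, and $\pi_{m+1}$ is supported on $T_{m+1}$.

The displacement of $i$ under $\pi_m$ is at most $d_i+w_0+\dots+w_{m-1}\le d_i+w_m/7$. If it is at least $w_m/2$, then $d_i\ge w_m/3$ and the displacement is at most $2d_i$. Consequently
$$|T_{m+1}|\le10\sum_{i:\,d_i\ge w_m/3}\frac{d_i}{w_m}\le270\sum_i\Big(\frac{d_i}{w_m}\Big)^4\le270\,n\,8^{-4m}.$$
So $\pi_m$ is eventually the identity, and $w_m^2q|T_m|\le C8^{-2m}kD^2$ for all $m$. Sum the bounds of Lemma 4.4. ∎

Sorting the $r_i$ is the same as sorting
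$$\hat b_i=(N_1q)^{-1}\sum_{t\le N_1}y_t\big(1\{i\in A_t\}-q\big),$$
which has mean $b_i$. The summands are bounded by one and have variance at most $q$, and $N_1q\ge1/3$. Expanding the fourth moment gives $\mathbb E(\hat b_i-b_i)^4\le C(Nq)^{-2}$.

Both $b$ and $\hat b\circ\hat\sigma$ are nondecreasing, so $\|\hat b\circ\hat\sigma-b\|_4\le\|\hat b-b\|_4$ by rearrangement. Hence $\|b\circ\hat\sigma-b\|_4\le2\|\hat b-b\|_4$. Proposition 4.2 and Jensen's inequality now give
$$\mathbb E\,\Gamma(\hat\sigma)\le C\big(k/(Nq)\big)^{1/5}=C(n/N)^{1/5}.$$
With (4.8), this proves Theorem 2.1. ∎

### 4.5 Step 5: line-ups

Write $I_{u,v}$ for the influence of node $v$ in the tree of $A_u$.

**Lemma 4.5.** *For all $j,j'\ge0$,*
$$\sum_{u:\,j(u)=j'}\ \sum_{v:\,j(v)=j}I_{u,v}\le CL\,2^{-(j+j')/4}.$$

*Proof.* Let $\tau^u_i=\mathbb E[\theta\mid i\in A_u]$ and $\Sigma_u=\sum_a\langle\tau^u,e_a\rangle$, with $e_a\in\mathbb R^{|u|}$. The density $q_u$ of $A_u$ lies in $[1/3,2/3]$. By (4.2) with $\ell=2(1+j+j')$ and Lemma 4.2,
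$$\sum_{v:\,j(v)=j}I_{u,v}\le C\sqrt{1+j+j'}\;2^{-j/2}\,\Sigma_u+C2^je^{-2(j+j')}.$$
There are at most $L2^{j'+1}$ nodes $u$ of class $j'$. It therefore suffices to prove
$$\sum_{u:\,j(u)=j'}\Sigma_u\le C(1+j')^C\,2^{-j'/2}L.\tag{4.10}$$

For positions $s<s'$ let $D_{ss'}=\theta(x)-\theta(x\circ(ss'))$. This is nonnegative when $x_s<x_{s'}$. For nondecreasing $h:[n]\to\mathbb R$, the sequence $\gamma_s(h)=\mathrm{Cov}(\theta,h(x_s))$ satisfies
$$\gamma_{s'}(h)-\gamma_s(h)=\mathbb E\big[D_{ss'}\,(h(x_{s'})-h(x_s));\ x_s<x_{s'}\big]\ge0,\qquad \|\gamma(h)\|_2^2\le\|h\|_2^2/n.\tag{4.11}$$
The inequality on the right is proved like (4.4). One uses $\mathrm{Var}\,\theta\le1/4$ and the permutation variance bound $\mathrm{Var}\sum_s\gamma_sh(x_s)\le\|\gamma\|_2^2\|h\|_2^2/(n-1)$.

For ranks $i<i'$ in $[|u|]$, exchanging the two players with these ranks gives
$$q_u(\tau^u_{i'}-\tau^u_i)=\sum_{s\in u^-,\,s'\in u^+}\mathbb E\big[D_{ss'};\ x_s,x_{s'}\text{ have ranks }i,i'\text{ in }u\big].\tag{4.12}$$
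We must pass from the relative ranks in (4.12) to the absolute ranks in (4.11). Put $\ell=16(1+j')$ and $m=|u|$.

*Nodes with $m\ge8\ell$.* The quantity $M_a=\langle\tau^u,e_a\rangle/\sqrt a$ is nonincreasing in $a$. Hence
$$\Sigma_u\le C\sqrt\ell\sum_{a\le m/(8\ell)}\sqrt a\,M_a .$$
Fix such an $a$, and let $b$ be the power of two with $\ell an/m\le b<2\ell an/m$. The number of players placed in $u$ that are among the best $b$ of all players is hypergeometric, with mean in $[\ell a,m/4]$. The same holds for the worst $b$. So both numbers lie in $[a,m/2]$ on an event $E$ of probability at least $1-4e^{-\ell a/8}$.

Consider the average of $\tau^u_{i'}-\tau^u_i$ over $i\le m/2$ and $i'>m-a$, and the corresponding average over $i\le a$ and $i'\ge m/2+1$. Their sum is at least $M_a$. Insert (4.12) in both. On $E$, the pairs counted in the first average have $x_s\le n-b<x_{s'}$, and those in the second have $x_s\le b<x_{s'}$. Off $E$, each average involves at most $am$ nonzero terms, each at most one. With $\gamma^b=\gamma(\sqrt n\,e_b)$, where $e_b\in\mathbb R^n$, (4.11) yields
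$$M_a\le\frac C{am}\,m^2\sqrt{b/n}\ \delta_u(\gamma^b)+Ce^{-\ell a/8}\le C\sqrt{\ell m/a}\ \delta_u(\gamma^b)+Ce^{-\ell a/8}.$$
Different $a$ give different $b$. Writing $\bar\gamma=\sum_b\gamma^b$, we obtain
$$\Sigma_u\le C\ell\sqrt{|u|}\,\delta_u(\bar\gamma)+C\sqrt\ell\,e^{-\ell/8}.$$
The sequence $\bar\gamma$ is nondecreasing and does not depend on $u$. By (4.5) and (4.11), $\|\bar\gamma\|_2^2\le CL$. Lemma 4.2, applied now to positions, and (4.5) give
$$\sum_{u:\,j(u)=j'}\sqrt{|u|}\,\delta_u(\bar\gamma)\le C2^{-j'/2}\Big\langle\bar\gamma,\sum_be_b\Big\rangle\le C2^{-j'/2}L .$$
Since $e^{-\ell/8}\le e^{-2j'}$, these nodes satisfy (4.10).

*Nodes with $m<8\ell$.* If $j'<20$, there are at most $CL$ of them and each has $\Sigma_u\le C$. So let $j'\ge20$. Enlarge $u$ to an interval $U$ of $8\ell$ positions. It avoids the first and last $2^{j'-1}$ positions.

Call a player *strong* if the label exceeds $n/2$, and *weak* otherwise. Let $\zeta=\gamma(1\{\cdot>n/2\})$. Let $F(x)$ be the sum of $|D_{ss'}|$ over pairs $s<s'$ in $U$ holding one strong and one weak player. By (4.11), $\mathbb EF\le|U|^2\mathrm{osc}_U\zeta$.

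With probability at least $1-2(2/3)^{|U|}$, both kinds of player appear in $U$. Two players $i,i'$ of the same kind can then be exchanged through a player $o$ of the other kind, because $(ii')=(oi)(oi')(oi)$. In that case
$$\max_{s<s'\in U}|D_{ss'}|\le\sum_\kappa F(x\circ\kappa),$$
where $\kappa$ runs over the at most $|U|^4$ products of up to two transpositions of $U$. By (4.12),
$$\Sigma_u\le C\sqrt m\,(\tau^u_m-\tau^u_1)\le C\ell^7\,\mathrm{osc}_U\zeta+C\sqrt\ell\,(2/3)^{8\ell}.$$
Each position lies in at most $C\ell^2$ of the intervals $U$. The sequence $\zeta$ is nondecreasing with $\|\zeta\|_2\le1$, so $|\zeta_s|\le2^{-(j'-1)/2}$ on all of them. Thus $\sum_u\mathrm{osc}_U\zeta\le C\ell^22^{-j'/2}$, and (4.10) follows. ∎

We can now prove Theorem 2.2. Put $K=\log(e+L^2/\log N)$. Lemma 4.5 gives $\sum_v\omega_vI_v\le CKL$. At most $4L^22^{j+j'}$ coordinates have classes $(j',j)$. So for $t\ge1$, (4.6) gives
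$$\sum_v\Psi(t\omega_v)\le CL^2e^{-tK}\le Ce^{1-t}\log N .$$
Proposition 4.1 therefore bounds the risk by $CKL/\log N+2\,\mathbb E\,\Gamma(\hat\sigma)$.

The theorem is trivial for $N\le n^8$, so let $N>n^8$. Put $\mu_i=\mathbb Er_i/N_1$ and $\eta=\max_i|r_i/N_1-\mu_i|$. Then $\mathbb E\eta^2\le n^3/N_1$. Two positions differ by at least one, so exchanging players $i<j$ shows that $\mu_j-\mu_i\ge\Gamma((ij))/2$.

Bubble sort writes $\hat\sigma$ as a product of at most $n^2/2$ transpositions $(ij)$ of pairs that it orders wrongly. Each such pair has $|\mu_i-\mu_j|\le2\eta$. Hence
$$\mathbb E\,\Gamma(\hat\sigma)\le2n^2\,\mathbb E\eta\le Cn^{7/2}N^{-1/2}\le CN^{-1/16}.$$
This proves Theorem 2.2. ∎

### 4.6 Proof of Theorem 2.3

Let $q=k/n$. In both parts we construct functions $g$ of one team that are increasing in some ranking. We take $\theta=g$ for hypergraphs, and $\theta(A,B)=\frac12+\frac12(g(A)-g(B))$ for tournaments.

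**(a)** Let $0<\kappa\le1$. For $\eta\in\{\pm1\}^{\lfloor n/2\rfloor}$ put $w_{2l}=-w_{2l-1}=\eta_l\kappa/\sqrt k$, with $w_n=0$ if $n$ is odd. Let
$$g_\eta(A)=\tfrac12+\tfrac14\tanh\sum_{i\in A}w_i .$$
Given that $A$ contains exactly one of $2l-1$ and $2l$, the total weight of its other members has mean zero and variance at most one. It lies in $[-2,2]$ with probability at least $3/4$. The identity in (4.9) then gives $\eta_l(\tau_{2l}-\tau_{2l-1})\ge c\kappa/\sqrt k$.

For any estimator $\tilde\theta$, let $\tilde\eta_l$ be the sign of the corresponding difference of its scores. By (4.4) applied to $\tilde\theta-\theta_\eta$,
$$\|\tilde\theta-\theta_\eta\|^2\ge c\kappa^2n^{-1}\,\#\{l:\tilde\eta_l\ne\eta_l\}.$$
Flipping one $\eta_l$ changes $\theta_\eta\in[1/4,3/4]$ by at most $C\kappa/\sqrt k$, on an event of probability at most $4q$. The Kullback–Leibler divergence between the two laws of the data is thus at most $CN\kappa^2/n$. Take $\kappa^2=c\min(1,n/N)$ and apply Assouad's lemma (Tsybakov, 2009, Theorem 2.12).

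**(b)** Let $C_1$ be a large constant, and put
$$D=\lceil6\log_2N\rceil,\qquad J=\Big\lfloor\log_4\frac k{3C_1D}\Big\rfloor,\qquad R=\lceil D/J\rceil,\qquad n_0=\lceil C_1/q\rceil .$$
The hypotheses give $1\le J\le D$ and $J\ge c\log(k/\log N)$.

Starting from the best player, lay out consecutive blocks: $R$ blocks of size $4^hn_0$ for each $h=1,\dots,J$ in turn. Their total size is at most $n$. Let $Z_l$ be the number of members of $A$ in the first $l$ blocks. Let $\sigma_l=2^h$ if block $l$ has size $4^hn_0$. For offsets $U_l\in[0,1)$ define
$$Y_l(A)=\lfloor Z_l/\sigma_l+U_l\rfloor,\qquad l\le RJ.$$
Each $Y_l$ is increasing.

*The vector $Y$ has small atoms.* The law of $A$ is that of independent inclusions with probability $q$, conditioned on an event of probability at least $1/(n+1)$. Under independent inclusions, the count in block $l$ has atoms at most $C/(\sigma_l\sqrt{C_1})$. Given the earlier blocks, $Y_l$ therefore takes any given value with probability at most $1/2$. Hence
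$$\max_y\mathbb P(Y=y)\le(n+1)2^{-D}\le\frac1{4(2N+1)}.\tag{4.13}$$

*The sum $\sum_lY_l$ has a large atom.* The statistic $W=\sum_lZ_l/\sigma_l$ is additive over the members of $A$. A player in a block of size $4^hn_0$ contributes at most $2R2^{-h}$. So
$$\mathrm{Var}\,W\le q\sum_{h\le J}R\,4^hn_0\,(2R2^{-h})^2\le CR^3J.$$
If the $U_l$ are independent and uniform, then given $A$ the difference $\sum_lY_l-W$ has mean zero and variance at most $RJ$. We can therefore fix offsets with $\mathbb E(\sum_lY_l-\mathbb EW)^2\le CR^3J$. By Chebyshev's inequality, some integer $z$ satisfies
$$\epsilon:=\mathbb P\Big(\sum_lY_l=z\Big)\ge c(R^3J)^{-1/2}\ge cJ/D^{3/2}.$$

Let $g(A)$ be $0$ if $\sum_lY_l<z$, be $1$ if $\sum_lY_l>z$, and be $\eta_{Y(A)}$ otherwise, where the $\eta_y$ are independent fair bits. Distinct vectors with the same sum are incomparable, so $g$ is always increasing.

Draw a new configuration. Suppose that $\sum_lY_l(A)=z$, and that $Y(A)$ differs from the vectors of all teams in the data and, for tournaments, from $Y(B)$. Then the data carry no information on $\eta_{Y(A)}$, and the posterior variance of $\theta(X)$ is at least $1/16$.

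The nontrivial eigenvalues of the normalized Kneser graph have modulus at most $k/(n-k)$ (Lovász, 1979). For tournaments this gives $\mathbb P(Y(B)=y\mid Y(A)=y)\le\frac12+\mathbb P(Y=y)$. By (4.13), the event just described has probability at least $\epsilon/4$ in both models. The Bayes risk is thus at least $\epsilon/64$. ∎

### 4.7 Proof of Theorem 2.4

Let $l=(a,b)$ run over pairs of powers of two in $[n^{2/3},n/2]$. The number $V$ of such *labels* is of order $(\log n)^2$. Put
$$Z_l(x)=\frac{\#\{s>n-a:\ x_s>n-b\}-ab/n}{\sqrt{ab/n}} .$$
Each $Z_l$ has the monotonicity that defines $\mathcal L$. It is a centred and scaled hypergeometric variable with variance in $[1/4,2]$. It is asymptotically normal uniformly in $l$, because $ab/n\ge n^{1/3}$.

For a set $S$ of labels, $\sum_{l\in S}Z_l$ is the centred version of $\sum_s\varphi_s(x_s)$, where
$$\varphi_s(i)=\sum_{(a,b)\in S}\sqrt{n/(ab)}\ 1\{s>n-a,\ i>n-b\}.$$
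These functions are nondecreasing in $i$ and at most $Cn^{-1/6}\le1$. They satisfy
$$\frac1n\sum_{s,i}\varphi_s(i)^2=\sum_{l,l'\in S}\Big(\frac{\min(a,a')\min(b,b')}{\max(a,a')\max(b,b')}\Big)^{1/2}\le C|S|.\tag{4.14}$$
The entries of a uniform permutation are negatively associated (Joag-Dev and Proschan, 1983). So the moment generating function of the sum is at most what it would be for independent entries. Bernstein's inequality gives
$$\mathbb P\big(Z_l\ge1\text{ for all }l\in S\big)\le e^{-c|S|}.\tag{4.15}$$

Let $p(x)=V^{-1}\sum_l\min\{1,(Z_l(x)-1)_+\}$. Asymptotic normality and $(z-1)_+\le z^2/4$ give $c\le\mathbb Ep\le1/2$. The spectral gap of random transpositions (Diaconis and Shahshahani, 1981) says that every function $F$ on $S_n$ satisfies
$$\mathrm{Var}\,F\le\frac1{2n}\sum_{s<s'}\mathbb E\big(F(x)-F(x\circ(ss'))\big)^2 .$$
A transposition moves all the $Z_l$ in the same direction. It therefore changes $p$ by no more than it changes $V^{-1}\sum_lZ_l$. Each such change is a sum of four values of the $\varphi_s$, divided by $V$, so (4.14) gives $\mathrm{Var}\,p\le C/V$.

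Let $w=\lceil C_2\log N\rceil$ with $C_2$ large. With probability at least $1/2$, $p$ lies in a subinterval of $[c_1,3/4]$ of length $C/\sqrt V$, where $c_1>0$ is universal. Cutting this interval into pieces, we find $p_0\ge c_1$ such that
$$\mathcal W=\{x:\ p_0\le p(x)\le\min(p_0(1+1/w),\,3/4)\}$$
has probability at least $c(\log n)/w$.

A *clause* is a list of $w$ independent pairs $(l,t)$, with $l$ a uniform label and $t$ uniform on $[1,2]$. A line-up $x$ satisfies it if $Z_l(x)\ge t$ for every pair, which happens with probability $p(x)^w$. Draw $Q=\lceil p_0^{-w}\rceil$ independent clauses. A given $x\in\mathcal W$ satisfies exactly one of them with probability
$$Q\,p(x)^w\big(1-p(x)^w\big)^{Q-1}\ge e^{-2e}.$$

Given that $x$ satisfies a clause, its labels are independent and have atoms at most $1/(c_1V)$. The bound on $N$ ensures $w\le c_1V/4$, so the expected number of repeated labels is at most $w/4$. With conditional probability at least $1/2$, the clause thus has at least $w/2$ distinct labels. Call such a clause *wide*.

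By averaging, we can fix the clauses so that a fraction at least $c(\log n)/w$ of all line-ups satisfy exactly one clause, and that clause is wide. By (4.15), for large $C_2$ a wide clause is satisfied by a fraction at most $1/(2N)$ of all line-ups.

Give each clause an independent fair bit. Let $\theta(x)=1$ if $x$ satisfies a clause whose bit is one, and $\theta(x)=0$ otherwise. Then $\theta\in\mathcal L$. Suppose that a new line-up $x$ satisfies exactly one clause, and that it is wide. With probability at least $1/2$ no observed line-up satisfies this clause, and then $\theta(x)$ is a fair bit given the data. The Bayes risk is at least $c(\log n)/w\ge c\log n/\log N$. ∎

## References

- Blum, A., Burch, C. and Langford, J. (1998). On learning monotone Boolean functions. *FOCS*.
- Bshouty, N. and Tamon, C. (1996). On the Fourier spectrum of monotone functions. *J. ACM* 43.
- Chatterjee, S. and Mukherjee, S. (2016). Estimation in tournaments and graphs under monotonicity constraints. arXiv:1603.04556.
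- Cohen, L., Schmidt-Kraepelin, U. and Mansour, Y. (2021). Dueling bandits with team comparisons. *NeurIPS*.
- Diaconis, P. and Shahshahani, M. (1981). Generating a random permutation with random transpositions. *Z. Wahrsch. Verw. Gebiete* 57.
- Han, Q., Wang, T., Chatterjee, S. and Samworth, R. (2019). Isotonic regression in general dimensions. *Ann. Statist.* 47.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.
- Hollander, M., Proschan, F. and Sethuraman, J. (1977). Functions decreasing in transposition and their applications in ranking problems. *Ann. Statist.* 5.
- Huang, T.-K., Weng, R. and Lin, C.-J. (2006). Generalized Bradley–Terry models and multi-class probability estimates. *J. Mach. Learn. Res.* 7.
- Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.* 11.
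- Klivans, A., O'Donnell, R. and Servedio, R. (2008). Learning geometric concepts via Gaussian surface area. *FOCS*.
- Komlós, J., Major, P. and Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* 32.
- Ledoux, M. (1994). Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space. *Bull. Sci. Math.* 118.
- Lovász, L. (1979). On the Shannon capacity of a graph. *IEEE Trans. Inform. Theory* 25.
- Mao, C., Pananjady, A. and Wainwright, M. (2020). Towards optimal estimation of bivariate isotonic matrices with unknown permutations. *Ann. Statist.* 48.
- Nandy, S. and Bhattacharya, B. (2023). Degree heterogeneity in higher-order networks: inference in the hypergraph β-model. arXiv:2307.02818.
- Pananjady, A. and Samworth, R. (2022). Isotonic regression with unknown permutations: statistics, computation, and adaptation. *Ann. Statist.* 50.
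- Pilliat, E., Carpentier, A. and Verzelen, N. (2023). Optimal rates for ranking a permuted isotonic matrix in polynomial time. arXiv:2310.01133.
- Shah, N., Balakrishnan, S., Guntuboyina, A. and Wainwright, M. (2017). Stochastically transitive models for pairwise comparisons: statistical and computational issues. *IEEE Trans. Inform. Theory* 63.
- Stasi, D., Sadeghi, K., Rinaldo, A., Petrović, S. and Fienberg, S. (2014). β models for random hypergraphs with a given degree sequence. *COMPSTAT*.
- Strang, G. (2010). Fast transforms: banded matrices with banded inverses. *Proc. Natl. Acad. Sci.* 107.
- Talagrand, M. (1996). How much are increasing sets positively correlated? *Combinatorica* 16.
- Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Vojnović, M. and Wang, Y. (2026). On maximum likelihood estimation in the β-model for random hypergraphs. arXiv:2610.34443.

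## 5 Appendix

### 5.1 A hypergeometric inequality

**Lemma 5.1.** *Split $m\ge2$ points into two parts whose sizes $m_-,m_+$ differ by at most one. Let $H$ be the number of points that a uniform $\nu$-subset has in the second part, where $0<\nu<m$. Realize $H$ as a nondecreasing function of a standard Gaussian $\xi$. Then for every integer $u$,*
$$\mathbb E[\xi\,1\{H\ge u\}]\le C\,\frac{\mathrm{Cov}(H,1\{H\ge u\})}{\sqrt{\min(\nu,m-\nu)}} .$$

*Proof.* Let $G(u)=\mathbb P(H\ge u)$, which we may assume lies in $(0,1)$. The left side equals $\phi(\Phi^{-1}(G(u)))$. The statement is unchanged by complementing the subset or by exchanging the two parts. So we may assume $\nu\le m/2$ and $G(u)\le1/2$. With $y=\log(1/G(u))$, the left side is then at most $CG(u)\sqrt y$.

Let $p_i=\mathbb P(H=i)$ and $\mu=\mathbb EH\ge\nu/3$. Put $a_i=(\nu-i)(m_+-i)$ and $d_i=i(m_--\nu+i)$. Then $a_ip_i=d_{i+1}p_{i+1}$ and $d_i-a_i=m(i-\mu)$. Summing over $i\ge u$ gives
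$$\mathrm{Cov}(H,1\{H\ge u\})=d_up_u/m.$$
Since $\mathrm{Var}\,H\le\nu/4$ and $G(u)\le1/2$, Cantelli's inequality gives $u\ge1+\mu-\sqrt\nu/2$. Using $1+x/3-\sqrt x/2\ge x/4$, we get
$$u\ge\nu/4,\qquad m_--\nu+u\ge1+m/6-\tfrac12\sqrt{m/2}\ge m/8 .$$
So the covariance is at least $\nu p_u/32$. It remains to show that $p_u\ge cG(u)\sqrt{y/\nu}$.

Let $u_0=\lceil\mu-\sqrt\nu\rceil$. Chebyshev's inequality gives $G(u_0)\ge3/4$, so $u_0<u$. Hoeffding's inequality gives $u\le\mu+\sqrt{\nu y/2}$, so $u-u_0\le C\sqrt{\nu y}$. The sequence $p_i$ is log-concave, and hence so is $G$. Therefore
$$\log\frac{G(u)}{G(u+1)}\ge\frac{\log(G(u_0)/G(u))}{u-u_0}\ge c\sqrt{y/\nu}.$$
Finally $G(u)\ge\binom{m_+}\nu/\binom m\nu\ge(3e)^{-\nu}$, so $y/\nu$ is bounded. It follows that $p_u/G(u)=1-G(u+1)/G(u)\ge c\sqrt{y/\nu}$. ∎

### 5.2 Hermite coefficients of a monotone function

**Lemma 5.2.** *If $g:\mathbb R\to[0,1]$ is nondecreasing with Hermite coefficients $g_r$, then $\sum_rr^{1/4}g_r^2\le C\,\mathbb E[g(\xi)\xi]$.*

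*Proof.* By mollification we may assume that $g$ is smooth. Let $\xi_t=\xi\cos t+\xi'\sin t$, where $\xi'$ is an independent copy of $\xi$. The derivative of $\xi_t$ in $t$ is a standard Gaussian independent of $\xi_t$. Hence
$$2\sum_r(1-\cos^rt)\,g_r^2=\mathbb E\big(g(\xi_t)-g(\xi)\big)^2\le\mathbb E|g(\xi_t)-g(\xi)|\le t\,\mathbb Eg'(\xi)=t\,\mathbb E[g(\xi)\xi].$$
Taking $t=R^{-1/2}$ gives $\sum_{r\ge R}g_r^2\le CR^{-1/2}\,\mathbb E[g(\xi)\xi]$. Sum over the ranges $R\le r<2R$ with $R=1,2,4,\dots$. ∎

### 5.3 Factorizing a permutation

**Lemma 5.3.** *Let $b_1,\dots,b_n$ be real, let $w>0$, and let $\pi$ be supported on $T$. Put $d_i=|b_{\pi(i)}-b_i|$. Then $\pi=\sigma\sigma'\pi'$, where $\sigma,\sigma'$ are $w$-local and supported on $T$, and $\pi'$ is supported on a set $T'\subset T$. Moreover*
$$|T'|\le5\sum_{i:\,d_i\ge w/2}d_i/w,\qquad |b_{\pi'(i)}-b_i|\le d_i+w\quad\text{for all }i .$$

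*Proof.* The *cell* of $i$ is the interval $[pw,(p+1)w)$ containing $b_i$. Call $i$ *long* if $d_i\ge w/2$, and *short* otherwise. For $z\in w\mathbb Z$ let
$$U_z=\{i:b_i<z\le b_{\pi(i)}\},\qquad D_z=\{i:b_{\pi(i)}<z\le b_i\}.$$
These two sets have equal size because $\pi$ is a bijection. A short $i$ lies in at most one of all these sets, and then $|b_i-z|<w/2$.

For each $z$, match as many short members of $U_z$ as possible with short members of $D_z$. Let $\sigma'$ exchange the matched pairs. It is $w$-local, for the intervals $[z-w/2,z+w/2)$.

Let $T'$ consist of the long indices and the unmatched short members of the sets $U_z,D_z$. At each $z$, the unmatched short members are at most as many as the long members of $U_z\cup D_z$. A long $i$ belongs to at most $1+d_i/w$ of these sets. So $|T'|\le\sum_{i\text{ long}}(2+d_i/w)$, which gives the stated bound.

The permutation $\sigma'$ fixes $T'$ pointwise. For $i\notin T'$, the indices $\sigma'(i)$ and $\pi(i)$ have the same cell. By counting, every cell therefore contains equally many members of $T'$ and of $\pi(T')$. So there is a permutation $\pi'$ of $T'$ such that $\pi'(i)$ and $\pi(i)$ have the same cell for $i\in T'$. This gives the bound on displacements. Now $\sigma'\pi'(i)$ and $\pi(i)$ have the same cell for every $i$, so $\sigma=\pi(\sigma'\pi')^{-1}$ is $w$-local. ∎
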